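\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\Cc}{\overline{\mathbb{C}}_+}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Gs}{\Gamma_{\mathrm{st}}}
\newcommand{\Gr}{\Gamma_{\mathrm{rob}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Dirty derivatives and the noise cost of model-free output feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dirty derivatives are valued because they need no model of the plant and because they filter measurement noise. We determine how far these two properties can be combined in closed loop. We consider all-pole plants of order $n\ge3$ with poles in the unit disc, finite-dimensional linear time-invariant controllers, and the worst-case $H^\infty$ gain $\Gamma$ from measurement noise to the forcing term of the plant. For a known plant, an observer achieves $\Gamma^{1/n}\le12$. We prove that the optimal value of $\Gamma^{1/n}$ over stable controllers, which include every stable differentiator followed by a static gain, is asymptotic to $2n/(\pi\log\log n)$. If one controller, stable or not, must stabilize all these plants for every control gain in $[1,R]$, the optimal value is of order $n^2\sqrt R$, and it is asymptotic to $\frac{e}{2\pi}n^2\sqrt R$ as $n,R\to\infty$. The dynamic dirty derivative controller of Marchi, Fraile and Tabuada cannot do better than $R/7$. With a leak term added, it attains the optimal order in both $n$ and $R$.
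\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

An output feedback controller has to recover, in one form or another, the derivatives of the measured signal. An observer does so with a copy of the plant that is driven by the control input. A differentiator works from the measurement alone. The simplest differentiator is the dirty derivative, a derivative composed with a first-order low-pass filter.

Lor\'ia \cite{Lor16} showed that dirty derivatives can replace observers in the control of Lagrangian systems. Marchi, Fraile and Tabuada \cite{MFT22} proved that a chain of them stabilizes a linear plant of any order in controller canonical form once the filter bandwidth is large enough, and they gave a dynamic controller for the case of an unknown control gain. They also argued, on the basis of simulations, that the method copes well with noise. Kuang \cite{Kua23} gave a frequency-domain argument for the first of these theorems. For differentiation in open loop, error bounds for generalized dirty derivatives appear in \cite{MBST24}, and Seeber and Haimovich \cite{SH26} obtained tight limits on the worst-case error of causal differentiators of any order. These works leave open how much noise amplification is unavoidable when the differentiator has to stabilize a plant, and how much a better filter could save.

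The closest earlier results belong to the classical theory of feedback limitations. Bode \cite{Bod45} and Horowitz \cite{Hor73} studied the least high-frequency gain compatible with given margins or with given plant uncertainty. Freudenberg and Looze \cite{FL85} quantified the effect of unstable poles on sensitivity. Tannenbaum and Khargonekar \cite{Tan80,KT85} solved gain margin problems by conformal mapping. Glover \cite{Glo86} expressed the least noise gain for a known plant, over all controllers, by a Hankel singular value. Youla, Bongiorno and Lu \cite{YBL74} characterized the plants that a stable controller can stabilize, and Ganesh and Pearson \cite{GP86} minimized sensitivity over stable controllers by interpolating its logarithm. We use several of these ideas. We know of no earlier result that determines how the optimal noise gain grows with the order of the plant, either for stable controllers or for unknown poles.

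In this paper we determine this growth for the plants of \cite{MFT22} with poles in a fixed disc, and for finite-dimensional linear time-invariant (LTI) controllers. Section~\ref{sec:general} shows that, in the worst case, every stable differentiator followed by a static gain has a noise gain that is superexponential in the order, and it gives the sharp constant. Section~\ref{sec:adaptive} gives a lower bound for all LTI controllers when the poles and the control gain are unknown, again with an asymptotically sharp constant. It also gives a dirty derivative controller whose noise gain has an $n$-th root within an absolute constant factor of the optimum. The main step in this lower bound is to show that a controller for all plants of order $n$ with poles in the unit disc must also stabilize certain fictitious plants, whose unstable pole is about $n$ times faster or more.

\section{Preliminaries}
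\label{sec:prelim}

Let $\sigma>0$. As in \cite{MFT22}, a chain of $m$ dirty derivatives maps a signal with Laplace transform $Y$ to the vector $\widehat x=(\widehat x_1,\dots,\widehat x_m)$ given by:
\begin{equation}\label{eq:chain}
\widehat X_j(s)=\frac{\sigma^js^{j-1}}{(s+\sigma)^j}\,Y(s),\qquad j=1,\dots,m.
\end{equation}
These $m$ transfer functions have poles of different orders at $-\sigma$. They therefore form a basis of the space of functions $b(s)/(s+\sigma)^m$ with $\deg b<m$.

We write $\Cp$ and $\Cc$ for the open and closed right half-planes. A polynomial is Hurwitz if it has no zeros in $\Cc$. We denote by $\HH$ the algebra of functions that are holomorphic in $\Cp$, continuous on $\Cc\cup\{\infty\}$, and real on the positive real axis. Its norm is $\|f\|_\infty=\sup_\omega|f(i\omega)|$. All logarithms are natural.

\section{Problem Statement}
\label{sec:problem}

Fix $\rho>0$ and $n\ge3$, and let $\A_n$ be the set of real monic polynomials of degree $n$ whose zeros lie in the disc $|s|\le\rho$. We consider the plants:
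\begin{equation}\label{eq:plant}
a\Big(\frac{d}{dt}\Big)y=\beta u,\qquad a\in\A_n,\quad\beta>0.
\end{equation}
These are the systems in controller canonical form whose first state is measured and whose state matrix has spectral radius at most $\rho$.

The measurement is $y+v$, where $v$ is noise. A \emph{controller} is a feedback law $u=-C(s)(y+v)$, where $C=b/c$ is a proper real rational function of any order, written in lowest terms. It \emph{stabilizes} $(a,\beta)$ if $ac+\beta b$ is Hurwitz. In that case its \emph{noise gain} is the $L^2$ gain from $v$ to the forcing term $\beta u$:
\begin{equation}\label{eq:gain}
\Gamma(a,\beta,C)=\|aT\|_\infty,\qquad T=\frac{\beta C}{a+\beta C}.
\end{equation}
The quantity $\Gamma^{1/n}$ has the dimension of a frequency, and we state the results in terms of it. Replacing $a(s)$ and $C(s)$ by $\rho^{-n}a(\rho s)$ and $\rho^{-n}C(\rho s)$ divides $\Gamma^{1/n}$ by $\rho$. We therefore take $\rho=1$ in the examples and in the proofs.

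Our goal is to find the smallest noise gain that can be guaranteed on $\A_n$ when the use of the model is restricted. We first keep the model out of the state estimator, and then out of the whole controller.

\section{General Output Feedback}
\label{sec:general}

Assume that the plant is known, and normalize $\beta=1$. The controller of \cite[Section 4]{MFT22} is:
\begin{equation}\label{eq:static}
u=K\widehat x,
\end{equation}
where $\widehat x$ is obtained by applying \eqref{eq:chain}, with $m=n$, to the measurement. This controller is \emph{stable}, meaning that $c$ is Hurwitz. It remains stable if the chain is replaced by any other stable filter driven by the measurement alone.

For $1\le k\le n$ we define:
\[
\Gs(n,k)=\sup_a\ \inf_C\ \Gamma(a,1,C).
\]
Here $a$ ranges over the polynomials in $\A_n$ with at most $k$ zeros in $\Cc$, and $C$ ranges over the stable controllers that stabilize $(a,1)$. Our first result is proved in the appendix.

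\begin{theorem}\label{thm:stable}
As $n\to\infty$, uniformly in $k\in\{1,\dots,n\}$:
\[
\Gs(n,k)^{1/n}=\Big(\frac2\pi+o(1)\Big)\frac{\rho\,n}{\log\big(\frac nk\log n\big)}.
\]
The lower bound holds for $a=(s-\rho)^k(s+\rho)^{n-k}$. For any prescribed $\sigma>0$, the upper bound is achieved by controllers of the form \eqref{eq:static} in which $K$ and the length $m$ of the chain depend on the plant.
\end{theorem}

\begin{remark}
For $k=n$ the value is asymptotic to $2\rho n/(\pi\log\log n)$. A single unstable pole already gives $2\rho n/(\pi\log n)$. In contrast, Section~\ref{sec:observer} shows that an observer achieves $12\rho$ for every $n$. No choice of stable filter closes this gap, even if the filter is tuned to the plant.
\end{remark}

\section{An Adaptive Control Extension}
\label{sec:adaptive}

We now assume that the control gain is only known to lie in an interval $[1,R]$, and that $a$ is only known to lie in $\A_n$. As in \cite[Section 5]{MFT22}, the uncertainty is to be handled by a fixed LTI controller, with no estimation of parameters. We define:
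\[
\Gr(n,R)=\inf_C\ \sup_{a\in\A_n,\ 1\le\beta\le R}\Gamma(a,\beta,C),
\]
where $C$ ranges over all controllers, stable or not, that stabilize every pair in $\A_n\times[1,R]$.

We compare this optimum with the dynamic controller:
\begin{equation}\label{eq:leak}
\dot u=-pu+K\widehat x,\qquad\widehat x=(\widehat x_1,\dots,\widehat x_{n+1}).
\end{equation}
For a plant of order $n$, the controller of \cite[Section 5]{MFT22} has this form with $p=0$. The next two results are proved in the appendix.

\begin{theorem}\label{thm:robust}
For all $n\ge3$ and $R\ge1$:
\begin{equation}\label{eq:order}
\tfrac1{20}\,\rho\,n(n-2)\sqrt R\ \le\ \Gr(n,R)^{1/n}\ \le\ 24\,\rho\,n(n+1)\sqrt R.
\end{equation}
The upper bound is achieved by \eqref{eq:leak} with $p=3\rho n$, $\sigma=24\rho n(n+1)\sqrt R$, and a gain $K$ that depends only on $n$, $\rho$ and $R$.

If $R\ge2$, knowledge of $a$ does not improve the worst-case order. For $a=(s-\rho)^n$, every controller that stabilizes $(a,\beta)$ for all $\beta\in[1,R]$ satisfies:
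\begin{equation}\label{eq:known}
\Gamma(a,R,C)^{1/n}\ge\tfrac1{14}\,\rho\,n^2\sqrt R.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:sharp}
As $\min\{n,R\}\to\infty$:
\[
\Gr(n,R)^{1/n}=\Big(\frac{e}{2\pi}+o(1)\Big)\rho\,n^2\sqrt R.
\]
\end{theorem}

\section{Examples}
\label{sec:examples}

We give two examples, both with $\rho=1$. The first shows that the growth in Theorem~\ref{thm:stable} is caused by the stability of the controller. The second shows that the leak $-pu$ in \eqref{eq:leak} cannot be omitted.

\subsection{An observer with a known model}
\label{sec:observer}

Let $a\in\A_n$ have zeros $\lambda_1,\dots,\lambda_n$, and divide $f=(s+1)^{2n}$ by $a$ to obtain $f=ac+b$ with $\deg b<n$. Then $C=b/c$ is the observer-based controller that places all closed-loop poles at $-1$. Newton's interpolation formula gives:
\[
b(s)=\sum_{j=0}^{n-1}f[\lambda_1,\dots,\lambda_{j+1}]\prod_{l=1}^j(s-\lambda_l).
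\]
The $j$-th divided difference has modulus at most $\max_{|\zeta|\le1}|f^{(j)}(\zeta)|/j!=\binom{2n}{j}2^{2n-j}$. Since $|i\omega-\lambda_l|\le\sqrt2\,|1+i\omega|$, it follows that $|b(i\omega)|\le(2+\sqrt2)^{2n}|1+i\omega|^n$. We also have $|a(i\omega)|\le|1+i\omega|^n$, see \eqref{eq:alpha} below. Hence:
\[
\Gamma(a,1,C)=\|ab/f\|_\infty\le(2+\sqrt2)^{2n}<12^n.
\]

\subsection{The dynamic controller without a leak}
\label{sec:noleak}

Let $a=s^{n-1}(s-1)$. Suppose that \eqref{eq:leak}, with $p=0$ and any $K$ and $\sigma$, gives an asymptotically stable closed loop for both $\beta=1$ and $\beta=R$. We claim that:
\begin{equation}\label{eq:noleak}
\Gamma(a,R,C)^{1/n}\ge R/7.
\end{equation}

Write $C=b(s)/\big(s(1+s/\sigma)^{n+1}\big)$ with $b=\sum_{j\le n}b_js^j$. The characteristic polynomial is:
\[
\chi(s)=\sum_j\chi_js^j=s^n(s-1)(1+s/\sigma)^{n+1}+\beta b(s).
\]
Positivity of its coefficients at $\beta=1$ gives $b_j>0$ for all $j$, $b_n>1$, and $\sigma>n+1\ge4$. At $\beta=R$ we then have:
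\[
\chi_n>R-1,\qquad\chi_{n+1}\le1,\qquad\chi_{n+2}\le\frac{n+1}\sigma,\qquad\chi_{n+3}\ge\frac{n(n+1)}{3\sigma^2}.
\]
By the Gauss--Lucas theorem, the derivative $\chi^{(n)}=\sum_jd_js^j$ is Hurwitz, so the Routh--Hurwitz criterion gives $d_0d_3<d_1d_2$. This reads $(n+3)\chi_n\chi_{n+3}<3(n+1)\chi_{n+1}\chi_{n+2}$, and therefore:
\[
R-1<\frac{9(n+1)}{n(n+3)}\,\sigma\le2\sigma.
\]
In particular $R<3(\sigma-1)$. Since $b(\sigma)\ge\sigma^n$, the maximum principle yields:
\[
\Gamma(a,R,C)\ge a(\sigma)T(\sigma)\ge\frac{R\,\sigma^{n-1}}{2^{n+1}+R/(\sigma-1)}\ge\frac{R\,(R/3)^{n-1}}{2^{n+2}}\ge\Big(\frac R7\Big)^n,
\]
which proves \eqref{eq:noleak}. The leak thus reduces the dependence on the gain range from at least $R$ to $\sqrt R$.

\section{Conclusion}

For all-pole plants with poles in the unit disc, the optimal worst-case value of $\Gamma^{1/n}$ is bounded when the controller may contain an observer. It is asymptotic to $2n/(\pi\log\log n)$ when the controller must be stable, and it is of order $n^2\sqrt R$ when the controller must work for all such plants and all gains in $[1,R]$. In the last case no LTI controller improves on dirty derivatives with a leak by more than a constant factor in $\Gamma^{1/n}$. The lower bounds do not cover nonlinear or time-varying controllers. We have not determined the constant in \eqref{eq:order} for fixed $R$, nor the controller order needed to reach the sharp constants in Theorems~\ref{thm:stable} and~\ref{thm:sharp}.

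\section{Appendix}

Throughout the appendix $\rho=1$. By conjugate symmetry, it suffices to verify estimates on the imaginary axis for $\omega\ge0$.

\subsection{Auxiliary facts}

\begin{enumerate}
\item \emph{Zero exclusion} (see \cite{Bar94}). Suppose that the boundary values of $f_0,f_1\in\HH$ are homotopic through continuous functions that vanish nowhere on $i\R\cup\{\infty\}$. By the argument principle, $f_0$ and $f_1$ have the same number of zeros in $\Cp$. We also note that $\A_n$ is compact, and that it is path connected because all zeros can be scaled to the origin.

\item \emph{Approximation by dirty derivatives.} Real polynomials in $(s-\sigma)/(s+\sigma)$ are dense in $\HH$, by the density of polynomials in the disc algebra. Hence every $C\in\HH$ with $C(\infty)=0$ is a uniform limit of controllers of the form \eqref{eq:static} with increasing $m$. Suppose that $a+\beta C$ has no zeros in $\Cc$ for all $(a,\beta)$ in a compact set. Then $|a+\beta C|/|s+1|^n$ is bounded away from zero, uniformly on that set and on $\Cc$. The approximants therefore eventually stabilize all these pairs, and their noise gains converge uniformly to \eqref{eq:gain}. For the upper bounds it thus suffices to construct such a $C\in\HH$.

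\item \emph{Frequency response of the plants.} For $a\in\A_n$ let $\alpha=a(i\omega)/(1+i\omega)^n$. Then:
\begin{equation}\label{eq:alpha}
|\alpha|\le1\ \text{ for all }\omega,\qquad|\alpha|\ge1-\frac n{\omega^2}\ \text{ and }\ 0\le\arg\alpha\le\frac{2n}\omega\ \text{ for }\omega>1.
\end{equation}
Indeed, for $|\lambda|\le1$ we have:
\[
(i\omega-\lambda)(i\omega-\bar\lambda)=-(\omega^2-|\lambda|^2+2i\omega\re\lambda).
\]
The modulus of this number lies between $\omega^2-1$ and $\omega^2+1$. For $\omega>1$ its argument is within $2\arctan(1/\omega)$ of $\pi$. A real zero contributes the square root of such a factor. Multiplying over the zeros, and using $\arg(1+i\omega)=\pi/2-\arctan(1/\omega)$ and Bernoulli's inequality, gives \eqref{eq:alpha}.

\item \emph{Butterworth polynomials.} The Butterworth polynomial of degree $m$ and radius $L$ is $P(s)=\prod_{j=1}^m(1+s/p_j)$, where $p_j=Le^{i\pi(2j-1-m)/(2m)}$. It is Hurwitz, its coefficients are positive, and:
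\begin{equation}\label{eq:butter}
\begin{gathered}
|P(i\omega)|^2=1+(\omega/L)^{2m},\qquad P'(0)=\frac1{L\sin(\pi/2m)},\\
|\log P(s)-P'(0)s|\le m|s|^2/L^2\quad\text{for }|s|\le L/2.
\end{gathered}
\end{equation}
For $m=n$, the first identity gives:
\begin{equation}\label{eq:flat}
(1+\omega^2)^{n/2}\le(1+L^2)^{n/2}\,|P(i\omega)|.
\end{equation}
\end{enumerate}

\subsection{Proof of Theorem \ref{thm:stable}}

\begin{proof}
Let $\ell=\log(\frac nk\log n)$, so that $ke^\ell=n\log n$ and $\log\log n\le\ell\le2\log n$. Fix $\eta\in(0,1/4)$. All estimates below are uniform in $k$ and $a$, and the theorem follows from them by letting $\eta\to0$.

\medskip\noindent\emph{Lower bound.} Let $a=(s-1)^k(s+1)^{n-k}$ and $L=2n/(\pi(1+3\eta)\ell)$. Suppose that a stable controller stabilizes $(a,1)$ with noise gain at most $L^n$. We show that this is impossible for large $n$.

Let $P$ be the Butterworth polynomial of degree $m=\lfloor n/2\rfloor$ and radius $L$, and define:
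\[
\phi(s)=\Big(\frac{P(s)-P(-s)}{2s}\Big)^2.
\]
This is a real polynomial of degree at most $n-2$. It is nonnegative on the real axis, and $\phi(i\omega)=(\im P(i\omega)/\omega)^2\ge0$.

Since $c$ is Hurwitz, the only zero of $S=1-T=ac/(ac+b)$ in $\Cc$ is $s=1$, with multiplicity $k$. Moreover $S=1+O(s^{-n})$ at infinity. Hence $\log S$ has a branch on $\Cp\setminus(0,1]$ with $\phi\log S=O(s^{-2})$. Its value on the upper side of the slit exceeds its value on the lower side by $2\pi ik$. Integrating $\phi\log S$ along the boundary of this domain and taking real parts gives:
\begin{equation}\label{eq:bode}
\int_{-\infty}^\infty\phi(i\omega)\log|S(i\omega)|\,d\omega=2\pi k\int_0^1\phi(x)\,dx.
\end{equation}
This is a weighted form of the sensitivity integral in \cite{FL85}. We estimate its two sides.

\begin{enumerate}
\item We have $|T(i\omega)|\le L^n/\max\{1,|\omega|^n\}$. With $M=\log(1+L^n)$, which is at least $1$ for large $n$, this gives:
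\[
\log|S(i\omega)|\le M\min\{1,(L/|\omega|)^n\}\le2M/|P(i\omega)|^2.
\]
Let $t=m/L$. For $|\omega|\ge1/t$ we use $\phi(i\omega)/|P(i\omega)|^2\le\omega^{-2}$. For $|\omega|\le1/t$, positivity of the coefficients gives $|\im P(i\omega)/\omega|\le tP(1/t)\le et$. The left-hand side of \eqref{eq:bode} is thus at most $4M(1+e^2)t=O(\ell\,n\log n)$.

\item By \eqref{eq:butter}, $2P'(0)=(1+3\eta+o(1))\ell$. Since $m/L^2\to0$, we also have $P(\pm x)=(1+o(1))e^{\pm P'(0)x}$ uniformly on $[0,1]$. As $(1+3\eta)(1-\eta)>1+\eta$, it follows that $\phi\ge\frac15e^{(1+\eta)\ell}$ on $[1-\eta,1]$ for large $n$. The right-hand side of \eqref{eq:bode} is thus at least $\eta ke^{(1+\eta)\ell}=\eta e^{\eta\ell}n\log n$.
\end{enumerate}
Since $\ell\to\infty$, these estimates contradict each other for large $n$.

\medskip\noindent\emph{Upper bound.} Now let $L=2n/(\pi(1-3\eta)\ell)$, let $P$ be the Butterworth polynomial of degree $n$ and radius $L$, and put $\Lambda=P(1+2\eta)$. By \eqref{eq:butter}, $\Lambda\le e^{(1-\eta)\ell}$ for large $n$, so $k\Lambda=o(n\log n)$.

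Write $a=a_-(s)\prod_{j=1}^{k'}(s-\lambda_j)$, where $a_-$ is Hurwitz, $\lambda_j\in\Cc$ and $k'\le k$. As in \cite{GP86}, we make $a+C$ free of zeros by prescribing its logarithm. Integrating along segments, we define:
\[
h(s)=-\sum_{j=1}^{k'}\int_{-1}^{\lambda_j}\frac{P(s)-P(\zeta)}{(s-\zeta)P(s)}\,d\zeta,\qquad f=a_-(s)(s+1)^{k'}e^{h(s)},\qquad C=f-a.
\]
The function $h$ is real rational with denominator $P$, so $a+C=f$ is holomorphic and has no zeros in $\Cc$. For $|s|>1$ we have:
\[
f=ae^g,\qquad g(s)=\frac1{P(s)}\sum_{j=1}^{k'}\int_{-1}^{\lambda_j}\frac{P(\zeta)}{s-\zeta}\,d\zeta=O(s^{-n-1}).
\]
Hence $C\in\HH$ and $C(\infty)=0$. It remains to bound $aT=a(1-a/f)$ at $s=i\omega$, where $|P(s)|\ge1$.

\begin{enumerate}
\item Let $\omega\le\sqrt n$. The integrand of $h$ is a polynomial in $\zeta$, and its modulus is at most $2\Lambda/\eta$ for $|\zeta|\le1$. This is immediate if $|\zeta-s|\ge\eta$. Otherwise it follows from the maximum principle on the disc with center $s$ and radius $\eta$, which then lies in $|\zeta|\le1+2\eta$. Thus $|h|\le4k\Lambda/\eta=o(n\log n)$. The first bound in \eqref{eq:alpha} holds in every degree and gives $|a/f|\le e^{|h|}$. Since $L=n^{1-o(1)}$, for large $n$ we obtain:
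\[
|aT|\le2(1+n)^{n/2}e^{o(n\log n)}\le L^n.
\]

\item Let $\omega\ge\sqrt n$. Then $|Pg|\le2k\Lambda/(\sqrt n-1)=o(n)$, and so:
\[
|T|=|1-e^{-g}|\le|g|e^{|g|}\le e^{o(n)}/|P|.
\]
By \eqref{eq:flat}, $|aT|\le e^{o(n)}(1+L^2)^{n/2}$.
\end{enumerate}
Therefore $\|aT\|_\infty^{1/n}\le(1+o(1))L$, and approximation by dirty derivatives completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:robust}}

The lower bounds rest on three lemmas. The first says that a steep roll-off acts like a delay.

\begin{lemma}\label{lem:roll}
Let $w$ be holomorphic in $\Cp$, and bounded and continuous on $\Cc$. If $|w(i\omega)|\le\min\{1,(L/|\omega|)^n\}$, then $|w(x)|\le(1+x/L)^{-2n/\pi}$ for all $x>0$.
\end{lemma}

\begin{proof}
The Poisson inequality for $\log|w|$ and an integration by parts give:
\[
-\log|w(x)|\ge\frac{2n}\pi\int_L^\infty\log\frac\omega L\,\frac{x\,d\omega}{x^2+\omega^2}=\frac{2n}\pi\int_0^{x/L}\frac{\arctan t}t\,dt.
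\]
The claim follows from $\arctan t\ge t/(1+t)$.
\end{proof}

The second lemma combines the first with the conformal map used for gain margins in \cite{Tan80,KT85}.

\begin{lemma}\label{lem:margin}
Let $R>1$ and $T\in\HH$. Assume that $1-T+\theta T$ has no zeros in $\Cc$ for any $\theta\in[1/R,1]$, that $\min\{1,|T(i\omega)|\}\le(L/|\omega|)^n$, and that $1-T$ vanishes to order at least $k$ at a point $x_0>0$. Then for all $x>x_0$:
\[
\sqrt R\,\tanh\Big(k\artanh\frac{x_0}x\Big)\tanh\Big(\frac n\pi\log\Big(1+\frac xL\Big)\Big)\le1.
\]
\end{lemma}

\begin{proof}
The first assumption says that $(1-1/R)T$ omits $[1,\infty)$. Hence $Z=\sqrt{1-(1-1/R)T}$ is holomorphic with positive real part. Consider:
\[
w=\frac{1-Z}{1+Z}=\frac{(1-1/R)T}{(1+Z)^2},\qquad w_1=\frac{\sqrt R\,Z-1}{\sqrt R\,Z+1}=\frac{(R-1)(1-T)}{(\sqrt R\,Z+1)^2}.
\]
Since $|w|\le\min\{1,|T|\}$, Lemma~\ref{lem:roll} gives $Z(x)\ge\tanh(\frac n\pi\log(1+x/L))$. Since $|w_1|\le1$, the Schwarz lemma gives $|w_1(x)|\le\big(\frac{x-x_0}{x+x_0}\big)^k$, and so $\sqrt R\,Z(x)\le\coth(k\artanh(x_0/x))$.
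\end{proof}

The third lemma produces the fictitious plants mentioned in the introduction. From now on $N=n-2$ and $a_*=s^2(s+1)^N\in\A_n$. Note that $|a_*(i\omega)|\ge|\omega|^n$.

\begin{lemma}\label{lem:virtual}
Let $C=b/c$ stabilize every pair in $\A_n\times[1,R]$. Let $V\in\HH$ satisfy $V(i\omega)=r(\omega)e^{i\varphi(\omega)}$ for $\omega>0$, where $\varphi$ is continuous and:
\[
1/R\le r(\omega)\le1,\qquad0\le\varphi(\omega)\le2N\arctan(1/\omega).
\]
Then $a_*Vc+b$ has no zeros in $\Cc$.
\end{lemma}

\begin{proof}
Fix $\omega>0$ and let $\delta=2\arctan(1/\omega)$, so that $(i\omega-1)/(i\omega+1)=e^{i\delta}$. We first show that for each $\psi\in[0,N\delta]$ there is $a\in\A_n$ with $a(i\omega)=a_*(i\omega)e^{i\psi}$.

Choose $j\in\{0,\dots,N-1\}$ with $\psi-j\delta\in[0,\delta]$. As $\lambda$ runs through $[-1,1]$, the point $(i\omega-\lambda)/(i\omega+1)$ traverses the chord from $1$ to $e^{i\delta}$. For some $\lambda$ it thus equals $\varrho e^{i(\psi-j\delta)}$, where $\omega/\sqrt{1+\omega^2}\le\varrho\le1$. The number $\mu=\omega^2(1/\varrho-1)$ lies in $[0,1/2]$, and the required polynomial is:
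\[
a=(s^2-\mu)(s-\lambda)(s-1)^j(s+1)^{N-1-j}.
\]

For $t\in[0,1]$ let $V_t=r^te^{it\varphi}$ for $\omega>0$, and extend it to $\omega<0$ by conjugation. Consider:
\[
F_t(\omega)=\frac{a_*(i\omega)V_t(\omega)c(i\omega)+b(i\omega)}{(1+i\omega)^{n+\deg c}}.
\]
By the first step, applied with $\psi=t\varphi$ and the gain $\beta=r^{-t}\in[1,R]$, this function does not vanish for $\omega\ne0$. It extends to $\omega=0$ with the value $b(0)$, which is nonzero because $a_*(0)=0$ and $a_*c+b$ is Hurwitz. It extends to $\omega=\infty$ with a nonzero value because $\varphi(\omega)\to0$. The extension is jointly continuous in $t$ and $\omega$. Zero exclusion, applied to $F_0$ and $F_1$, proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:robust}]
We will use that $e^t-1\le1.85\,t$ for $0\le t\le1.12$.

\medskip\noindent\emph{Lower bound for $R\ge2$.} Let $a=(s-1)^n$, $T=RC/(a+RC)$ and $L=\Gamma(a,R,C)^{1/n}$. Since $1-T+\theta T=(ac+\theta Rb)/(ac+Rb)$, Lemma~\ref{lem:margin} applies with $x_0=1$ and $k=n$. We take $x=2n/3$. Using $\tanh(3/2)>0.9$, the convexity of $\artanh$, and $R\ge2$, we find:
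\[
\frac n\pi\log\Big(1+\frac{2n}{3L}\Big)\le\artanh\frac1{0.9\sqrt R}\le\frac{1.5}{\sqrt R}.
\]
As $1.5\pi/(n\sqrt R)\le1.12$, this gives $2n/(3L)\le8.8/(n\sqrt R)$. This proves \eqref{eq:known}, and with it the lower bound in \eqref{eq:order} for $R\ge2$.

\medskip\noindent\emph{Lower bound for $1\le R\le2$.} Let $C$ stabilize every pair in $\A_n\times[1,R]$, and let $T=C/(a_*+C)$ and $L=\Gamma(a_*,1,C)^{1/n}$. For $0<x_0\le N$, the function $V=(s-x_0)/(s+x_0)$ has modulus $1$ on the axis and phase:
\[
2\arctan(x_0/\omega)\le2N\arctan(1/\omega).
\]
By Lemma~\ref{lem:virtual}, $V(1-T)+T$ has no zeros in $\Cc$, that is, $s\ne x_0(1-2T(s))$ there. Hence $N(1-2T)/s$ omits $[1,\infty)$, and:
\[
\Psi=\sqrt{1-N(1-2T)/s}
\]
has positive real part on $\Cc\setminus\{0\}$. From $T=\frac12+\frac s{2N}(\Psi^2-1)$ we obtain:
\[
|T|\le\tfrac12(1+|s|/N)\,|1+\Psi|^2\le\tfrac1{\sqrt2}\,|1+s/N|\,|1+\Psi|^2.
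\]
The function:
\[
w=\frac{\sqrt2\,T}{(1+s/N)(1+\Psi)^2}
\]
therefore satisfies $|w|\le\min\{1,\sqrt2|T|\}$. It tends to $0$ at $s=0$, because $T(0)=1$. At $x=N/2$ we have $\Psi>0$ and $T=(1+\Psi^2)/4$, so $w(x)\ge\sqrt2/12$. Lemma~\ref{lem:roll}, with $L_1=2^{1/(2n)}L\le1.123\,L$ in place of $L$, gives:
\[
\log\Big(1+\frac N{2L_1}\Big)\le\frac\pi{2n}\log(6\sqrt2)\le\frac{3.36}n.
\]
Thus $N/(2L_1)\le6.22/n$, and $L\ge nN/14\ge nN\sqrt R/20$.

\medskip\noindent\emph{Upper bound.} Let $p=3n$, $q=4p\sqrt R$ and $\sigma=2(n+1)q=24n(n+1)\sqrt R$, and define:
\[
C=(s+1)^nG,\qquad G=\frac{3p\,(1+s/q)}{(s+1)(1+s/p)(1+s/\sigma)^{n+1}}.
\]
The function $(s+p)C$ is strictly proper with denominator $(s+\sigma)^{n+1}$. By Section~\ref{sec:prelim}, $C$ has the form \eqref{eq:leak}. Let $(a,\beta)\in\A_n\times[1,R]$. On the axis $T=\beta G/(\alpha+\beta G)$, with $\alpha$ as in \eqref{eq:alpha}. We show that $\alpha+\beta G\ne0$ and $|aT|\le\sigma^n$ in three frequency ranges.

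\begin{enumerate}
\item Let $\omega\le p$. Since $p\ge9$ and $(n+1)p/\sigma\le1/8$, we have:
\[
|G|\ge\frac{3p}{\sqrt{2(1+p^2)}\,(1+p^2/\sigma^2)^{(n+1)/2}}\ge2,\qquad-\frac{3\pi}4-\frac18\le\arg G\le0.
\]
Hence $|T|\le2$ and $|aT|\le2(1+p^2)^{n/2}\le\sigma^n$.

\item Let $p\le\omega\le q$. The argument of $G/\alpha$ is negative. Using $\arctan t\ge\pi t/4$ on $[0,1]$, we find:
\[
\pi+\arg\frac G\alpha\ge\Big(\arctan\frac p\omega-\frac{2n}\omega\Big)+\Big(\arctan\frac\omega q-\frac\omega{2q}\Big)\ge\frac\omega{4q}.
\]
Hence $|1+\alpha/(\beta G)|\ge\sin(\omega/4q)\ge\omega/(5q)$, and $|aT|\le5q(2\omega)^n/\omega\le5(2q)^n\le\sigma^n$.

\item Let $\omega\ge q$. Then:
\[
3pR\,\frac{|1+i\omega/q|}{|1+i\omega/p|}\le\frac{3\sqrt2\,Rp^2}q\le0.27\,q.
\]
Hence $\beta|G|\le0.27\le|\alpha|/2$. Since $|1+i\omega|\le\sigma|1+i\omega/\sigma|$, we get $|aT|\le2\beta|C|\le0.54\,q\sigma^{n-1}\le\sigma^n$.
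\end{enumerate}

The phase bounds in the first two ranges and the modulus bound in the third also show that $1+\beta G\ne0$ on the axis for $0\le\beta\le1$. We now apply zero exclusion to $a/(s+1)^n+\beta G$. We first raise $\beta$ from $0$ to $1$ with $a=(s+1)^n$, and then follow a path in $\A_n\times[1,R]$. This shows that $C$ stabilizes every pair in that set.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

Both bounds use the function:
\[
E(z)=\frac1{z+\sqrt{1+z^2}}\,\exp\Big(\frac z{1+\sqrt{1+z^2}}\Big),
\]
where the square root is the principal one on $\Cp$. The first factor is the one in Bode's ideal cutoff characteristic \cite{Bod45}. The second supplies the phase lead that the unknown poles require. We have $E\in\HH$ and $zE(z)\to e/2$ as $z\to\infty$.

\begin{lemma}\label{lem:E}
For $\omega>0$ we have $|E(i\omega)|\le1$ and $E(i\omega)^2=-|E(i\omega)|^2e^{i\varphi(\omega)}$, where $\varphi$ is continuous and $0\le\varphi\le\min\{\pi,2/\omega\}$. For $\omega\le1$ we have $|E(i\omega)|=1$ and $\varphi\ge2$. For $\omega\ge1$ we have $\varphi=2/\omega$ and:
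\[
|E(i\omega)|^2=\frac{e^2}{4\omega^2}\,\kappa(\omega),\qquad e^{-1/\omega^2}\le\kappa(\omega)\le e^{-1/(2\omega^2)}.
\]
\end{lemma}

\begin{proof}
For $\omega=\sin\vartheta$ with $0<\vartheta\le\pi/2$, we have $E(i\omega)=e^{i(\tan(\vartheta/2)-\vartheta)}$. The phase $\varphi=\pi-2\vartheta+2\tan(\vartheta/2)$ decreases from $\pi$ to $2$, and:
\[
2/\omega-\varphi=2\big(\cot\vartheta-(\pi/2-\vartheta)\big)\ge0.
\]
For $\omega\ge1$ and $t=\sqrt{1-\omega^{-2}}$, we have $i\omega E(i\omega)=e^{t+i/\omega}/(1+t)$. This gives $\varphi=2/\omega$, $|E(i\omega)|=e^{t-\artanh t}\le1$, and:
\[
\log\kappa=-\int_t^1\frac{2\xi}{1+\xi}\,d\xi.
\]
The integrand lies between $\xi$ and $2\xi$, and $1-t^2=\omega^{-2}$, which gives the bounds on $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
We take $n$ and $R$ large, and $o(1)$ refers to $\min\{n,R\}\to\infty$.

\medskip\noindent\emph{Lower bound.} Let $C$ stabilize every pair in $\A_n\times[1,R]$, and let $T=RC/(a_*+RC)$ and $L=\Gamma(a_*,R,C)^{1/n}$. Define:
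\[
X=R^{1/4},\qquad d=\frac{e^2}{4X^2},\qquad R_1=\frac{Rd}{1+d},\qquad\nu=\frac\pi2\cot\frac\pi{2N}=(1+o(1))n,
\]
and:
\[
U(s)=\frac1d\Big(\frac{z^2}{X^2}-1\Big)E(z)^2,\qquad z=\frac s\nu.
\]
Then $U\in\HH$, $U(\infty)=1$ and $U(\nu X)=0$. We bound the modulus and phase of $U$ at $z=i\xi$, where $\xi=\omega/\nu$.

\begin{enumerate}
\item For $\xi\le1$ we have $d|U|=1+\xi^2/X^2\in[d,1+d]$. For $\xi\ge1$, Lemma~\ref{lem:E} gives $d|U|=|E|^2+d\kappa\le1+d$. Since $X^2\ge2$, it also gives:
\[
|U|=\kappa\,(1+X^2/\xi^2)\ge e^{-1/\xi^2}(1+2/\xi^2)\ge1.
\]
Thus $1\le|U|\le R/R_1$ on the whole axis.

\item The phase of $U$ lies between $0$ and $\min\{\pi,2\nu/\omega\}$. This minimum is at most $2N\arctan(1/\omega)$. Indeed, the latter is increasing and concave in $1/\omega$, vanishes at $1/\omega=0$, and equals $\pi$ when $2\nu/\omega=\pi$.
\end{enumerate}

Lemma~\ref{lem:virtual} therefore applies to $V=U/(\theta R)$ for every $\theta\in[1/R_1,1]$. It shows that $U(1-T)+\theta T$ has no zeros in $\Cc$. Consequently:
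\[
T_1=\frac T{U(1-T)+T}
\]
belongs to $\HH$, the functions $1-T_1+\theta T_1$ have no zeros in $\Cc$, and $T_1(\nu X)=1$. At points of the axis where $|T|\le1/3$ we have $|T_1|\le3|T|$. Hence $\min\{1,|T_1(i\omega)|\}\le(3^{1/n}L/|\omega|)^n$ for all $\omega\neq0$. Lemma~\ref{lem:margin}, with $k=1$ and $x$ decreasing to $\nu X$, gives:
\[
\frac n\pi\log\Big(1+\frac{\nu X}{3^{1/n}L}\Big)\le\artanh\frac1{\sqrt{R_1}}.
\]
Since $R_1\to\infty$ and $X\sqrt{R_1}=(e/2+o(1))\sqrt R$, we conclude that:
\[
L\ge(1-o(1))\frac{n\nu X\sqrt{R_1}}\pi=\Big(\frac e{2\pi}-o(1)\Big)n^2\sqrt R.
\]

\medskip\noindent\emph{Upper bound.} Fix $\eta\in(0,1)$ and let $\tau=4/((1+\eta)en\sqrt R)$. Let $P$ be the Butterworth polynomial of degree $n$ with $P'(0)=(1-\eta)\tau$. By \eqref{eq:butter}, its radius is:
\begin{equation}\label{eq:L}
L=\frac1{(1-\eta)\tau\sin(\pi/2n)}=(1+o(1))\,\frac{1+\eta}{1-\eta}\,\frac e{2\pi}\,n^2\sqrt R.
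\end{equation}
We define:
\[
D=(1+\eta\tau s)P,\qquad W=\frac{D+1}{D-1},\qquad H=W^2-1=\frac{4D}{(D-1)^2},
\]
\[
Q=\Big(\frac{2s}{en}E\Big(\frac sn\Big)\Big)^2,\qquad G=\frac{HQ}R,\qquad C=(s+1)^nG.
\]
The maximum principle for $1/P$ shows that $|D|>1$ on $\Cc\setminus\{0\}$. The double pole of $H$ at $0$ is cancelled by $Q$, and $H=O(s^{-n-1})$ at infinity. Hence $C\in\HH$ and $C(\infty)=0$.

Write $\xi=\tau\omega$. On the axis $|D|^2\ge1+\eta^2\xi^2$ and $\re W=(|D|^2-1)/|D-1|^2$. Since $n/L\le\pi\tau/2$, \eqref{eq:butter} gives $D(i\omega)=1+i\xi+O(\xi^2)$ for $\xi\le1/4$, with an absolute constant. There is thus an absolute constant $\xi_0\in(0,1/4]$ such that:
\begin{equation}\label{eq:small}
\re W\ge\eta^2/4,\qquad\im W\le-1/\xi,\qquad|H|\le10/\xi^2\qquad(0<\xi\le\xi_0).
\end{equation}
For $\xi\ge\xi_0$, the ratio $(|D|-1)/(|D|+1)$ is at least some $\varepsilon\in(0,1)$ that depends only on $\eta$. Therefore:
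\begin{equation}\label{eq:large}
\re W\ge\varepsilon,\qquad|W|\le1/\varepsilon,\qquad|H|\le\frac4{\varepsilon^2|P|}\qquad(\xi\ge\xi_0).
\end{equation}

Let $(a,\beta)\in\A_n\times[1,R]$. For $\omega\ge n$ we write $T=H/(H+\zeta)$ with $\zeta=R\alpha/(\beta Q)$. At these frequencies Lemma~\ref{lem:E} gives $\arg Q=2n/\omega$ and:
\[
|Q|\le e^{-n^2/(2\omega^2)}\le1-\frac{n^2}{4\omega^2}\le1-\frac n{\omega^2}.
\]
Together with \eqref{eq:alpha}, this yields:
\begin{equation}\label{eq:zeta}
|\zeta|\ge1,\qquad-2n/\omega\le\arg\zeta\le0\qquad(\omega\ge n).
\end{equation}
We again consider three frequency ranges, and note that $n\tau=o(1)$.

\begin{enumerate}
\item Let $\omega\le n$. Then $H=(4+o(1))/(\tau s)^2$, so $G=((1+\eta)^2+o(1))E(i\omega/n)^2$. By Lemma~\ref{lem:E}, $|G|\ge1+\eta$ and $|\arg G|\le\pi-2+o(1)$. Hence $\alpha+\beta G\ne0$ and $|aT|\le(2/\eta)(1+n^2)^{n/2}$.

\item Let $n\le\omega\le\xi_0/\tau$. By \eqref{eq:zeta}, $\im\zeta\le0$. By \eqref{eq:small}, $\im H=2\re W\im W\le-\eta^2/(2\xi)$. Hence $H+\zeta\ne0$ and:
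\[
|aT|\le(2\omega)^n\frac{20}{\eta^2\xi}\le\frac{40}{\eta^2\tau^n}\le\frac{40}{\eta^2}L^n.
\]

\item Let $\omega\ge\xi_0/\tau$. If $|\zeta|\ge2+\varepsilon^{-2}$, then $|H+\zeta|\ge1$ by \eqref{eq:large}. Otherwise $\zeta=|\zeta|+o(1)$, because $|\arg\zeta|\le2n\tau/\xi_0$, and:
\[
\big|H+|\zeta|\big|=\big|W+i\sqrt{|\zeta|-1}\big|\,\big|W-i\sqrt{|\zeta|-1}\big|\ge\varepsilon^2.
\]
In both cases $|H+\zeta|\ge\varepsilon^2/2$. By \eqref{eq:large} and \eqref{eq:flat}, $|aT|\le8\varepsilon^{-4}(1+L^2)^{n/2}$.
\end{enumerate}

The bounds \eqref{eq:zeta} remain true for $0<\beta\le1$. Together with the phase bound in the first range, this shows that $1+\beta G\ne0$ on the axis for $0\le\beta\le1$. Zero exclusion, used as in the proof of Theorem~\ref{thm:robust}, shows that $a+\beta C$ has no zeros in $\Cc$ for any $(a,\beta)\in\A_n\times[1,R]$.

In all three ranges, $|aT|$ is at most $(1+L^2)^{n/2}$ times a constant that depends only on $\eta$. Approximation by dirty derivatives now gives $\Gr(n,R)^{1/n}\le(1+o(1))L$. The theorem follows from \eqref{eq:L} by letting $\eta\to0$.
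\end{proof}

\end{document}
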